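# Student Limits and Shape Collapse for Projected Gaussian SVGD with Random Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projected Gaussian Stein variational gradient descent (SVGD) with kernel $K_1(x,y)=x^\top y+1$ conserves the standardized shape of its particle cloud up to rotation. We ask which shape is selected when random batching breaks this conservation. We work in fixed dimension, with a $C^2$ potential satisfying $0<\alpha I\preceq\nabla^2V\preceq\beta I$. The scheme is forward Euler with $N$ particles, any batch size $2\le p\le N/2$ dividing $N$, and a step polynomially small in $N$. The initial cloud is either a Gaussian sample, or approximates a law with the optimal mean and covariance and has bounded moments. As $N\to\infty$, the empirical law follows an explicit nonlinear diffusion on a slow time scale, up to the blow-up time of that diffusion. This diffusion never converges to the reverse-KL optimal Gaussian. When that Gaussian is $\mathcal N(0,sI)$, there is a transition at
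$$s_c=\sqrt{3/2}-1,$$
independent of dimension and batch size. For $s>s_c$, every initial shape collapses toward a hyperplane in finite slow time. A Gaussian shape collapses to a single point, although its covariance stays optimal. For $s\le s_c$, the Gaussian shape and an explicit class of other shapes converge to a Student law, whose degrees of freedom solve $2s^2(\nu-1)(\nu-2)=\nu-4$.

## 1 Introduction and question

This section poses the question and summarizes the answer. The precise statements are in Section 2.

SVGD [14] with the bilinear kernel $K_1$ has an affine velocity field. Liu, Ghosal, Balasubramanian, and Pillai [16] used this to close the moment equations of its Gaussian-score projection. For strongly log-concave targets with bounded Hessian and Gaussian initialization, [18] proves that the projected particles follow their mean-field law uniformly in time at the sharp sampling rate. It also identifies a shape floor. All particles undergo one affine map, so the standardized cloud can only rotate, and a non-Gaussian initial shape is never forgotten.

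The floor survives Euler steps, and it survives any noise in the affine coefficients that is shared by all particles. Random batching [9, 12] is different, because each particle interacts with its own randomly drawn partners. A particle then receives many small centered kicks while the mean and covariance are held in place. This resembles the setting of the central limit theorem.

**Question 1.1** (Shape selection). Does random batching Gaussianize the standardized cloud? If not, which shape does it select?

We find that the kicks are multiplicative, with a strength set by the fourth moments of the cloud. Heavier tails therefore produce stronger kicks. In the many-particle, small-step regime (2.4) below, we prove:

1. the empirical law follows a nonlinear diffusion, in which the batch size only sets the clock;
2. for every potential in the class, this diffusion cannot remain near the optimal Gaussian;
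3. if the optimal Gaussian is centered and isotropic, a Gaussian shape converges to a Student law up to the critical variance $s_c$, while above $s_c$ every shape with finite moments collapses in finite slow time; and
4. for even potentials and Gaussian initialization, collapse occurs if $\beta<2+\sqrt6$, and the solution is global if $\alpha\ge2+\sqrt6$.

The standard Gaussian target lies in the collapsing regime, even when the particles start as exact samples from it.

## 2 Model and main results

We define the scheme and its limit equation, and then state the general results before those for centered targets.

Fix $d\ge1$ and a target $\pi\propto e^{-V}$ with
$$V\in C^2(\mathbb R^d),\qquad 0<\alpha I\preceq\nabla^2V\preceq\beta I.\tag{2.1}$$
This assumption holds throughout. Write $P(\phi)=\int\phi\,dP$, $\langle x\rangle=(1+|x|^2)^{1/2}$, $M_j(P)=P(\langle x\rangle^j)$, and $\gamma_d=\mathcal N(0,I)$. Matrices and tensors carry the Frobenius norm.

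For $q=(\mu,\Sigma)$ with $\Sigma\succeq0$, let $m$ and $\Gamma$ be the expectations of $\nabla V$ and $\nabla^2V$ under $\mathcal N(\mu,\Sigma)$. The projected pair force and velocity are
$$G_q(x,y)=x-(1+x^\top y)\{m+\Gamma(y-\mu)\},\qquad v_q(x)=(I-\Gamma\Sigma-m\mu^\top)x-m.\tag{2.2}$$
If $P$ has mean and covariance $q$, then $v_q(x)=\int G_q(x,y)P(dy)$. The system of [18] is $\dot X_i=v_q(X_i)$, with $q$ the empirical moments. We write $\rho_t$ for its mean-field law from a Gaussian $\rho_0$.

The reverse-KL optimal Gaussian is $\rho_*=\mathcal N(\mu_*,\Sigma_*)$. At $q_*=(\mu_*,\Sigma_*)$ one has $m=0$ and $\Gamma=\Sigma_*^{-1}$. Put $G=G_{q_*}$.

At each step, draw an independent uniform partition of the $N$ labels into batches of size $p$. Write $j\sim i$ if $j\ne i$ lies in the batch of $i$, and set
$$X_i^{n+1}=X_i^n+\frac hN\,G_{q_n}(X_i^n,X_i^n)+\frac{h(N-1)}{N(p-1)}\sum_{j\sim i}G_{q_n}(X_i^n,X_j^n).\tag{2.3}$$
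Here $q_n$ is the mean and covariance of $\zeta_n=N^{-1}\sum_i\delta_{X_i^n}$. The conditional mean of the increment is $hv_{q_n}(X_i^n)$. For a Gaussian target the projection is exact, and (2.3) is the RBM-SVGD algorithm of [12] with kernel $K_1$.

We let $N\to\infty$ with $p=p_N$ and $h=h_N$ satisfying, for some fixed $\kappa>0$,
$$p\mid N,\qquad 2\le p\le N/2,\qquad 0<h\le N^{-\kappa}.\tag{2.4}$$
Step $n$ corresponds to the slow time $\tau=n\varepsilon$, where
$$\varepsilon=h^2\Big(\frac1{p-1}-\frac1{N-1}\Big).$$

Call a law *admissible* if it has mean $\mu_*$, covariance $\Sigma_*$, and finite moments of all orders. We allow two initializations.

- **(A)** The clouds are deterministic, $W_2(\zeta_0,P_0)\to0$ for an admissible $P_0$, and $\sup_NM_j(\zeta_0)<\infty$ for every $j$. Almost every i.i.d. sequence from $P_0$ qualifies.
- **(B)** The particles are i.i.d. from a fixed nondegenerate Gaussian $\rho_0$. In this case put $P_0=\rho_*$.

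Let $J=\Sigma_*(I+\mu_*\mu_*^\top)^{-1}\Sigma_*$. For a law $P$ with finite fourth moment, define
$$a_P(x)=\int G(x,y)G(x,y)^\top P(dy),\qquad \bar a_P=\rho_*(a_P),\qquad b_P(x)=-S_PJ\Sigma_*^{-1}(x-\mu_*),$$
where $S_P$ is the symmetric solution of $S_PJ+JS_P=\bar a_P$. The *shape equation* is
$$\partial_\tau P_\tau=\mathcal L_{P_\tau}^*P_\tau,\qquad \mathcal L_P\phi=\tfrac12\operatorname{tr}(a_P\nabla^2\phi)+b_P\cdot\nabla\phi.\tag{2.5}$$
A solution is a weakly continuous curve of laws, with locally bounded fourth moments, satisfying (2.5) in distributions.

**Theorem 2.1** (Slow shape dynamics). *For each admissible $P_0$, equation (2.5) has a unique maximal solution on an interval $[0,\tau_*)$, and every $P_\tau$ is admissible. Under (2.4) and (A), for every $T<\tau_*$,*
$$\sup_{0\le\tau\le T}W_2(\zeta_{\lfloor\tau/\varepsilon\rfloor},P_\tau)\longrightarrow0\quad\text{in probability}.$$
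*Under (2.4) and (B), the same holds on every compact subinterval of $(0,\tau_*)$.*

The first half of Question 1.1 has a negative answer for every potential satisfying (2.1).

**Theorem 2.2** (No Gaussianization). *There are $\delta_0,T_0>0$, depending only on $V$, with the following property. For every admissible $P_0$ and every $\tau_0<\tau_*$, some $\tau\in[\tau_0,\tau_0+T_0]$ satisfies $\tau<\tau_*$ and $W_2(P_\tau,\rho_*)>\delta_0$.*

To describe the selected shape, let $Z_\tau=\Sigma_*^{-1/2}(X-\mu_*)$ with $X\sim P_\tau$. Let $k^{\rm av}_\tau$ and $k^{\max}_\tau$ be the average and the maximum of $\mathbb E(u\cdot Z_\tau)^4$ over unit vectors $u$. We say that the solution *collapses* if $\tau_*<\infty$ and there are deterministic unit vectors $u_\tau$ such that
$$u_\tau\cdot Z_\tau\to0\quad\text{in probability as }\tau\uparrow\tau_*.$$
Each of these projections has variance one. Define
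$$R_s(k)=4k(k-1)-2s^{-2}(k-3),\qquad s_c=\frac1{2+\sqrt6}=\sqrt{3/2}-1.\tag{2.6}$$
We have $R_s>0$ on $[1,3]$. On $(3,\infty)$, the function $2k(k-1)/(k-3)$ has minimum $s_c^{-2}$, attained at $3+\sqrt6$. Hence $R_s>0$ on $[1,\infty)$ if $s>s_c$. If $s\le s_c$, its roots satisfy $3<k_-\le3+\sqrt6\le k_+$.

**Theorem 2.3** (Critical variance). *Suppose $\rho_*=\mathcal N(0,sI)$, and let $P_0$ be admissible.*

*(a) If $s>s_c$, or if $s\le s_c$ and $k^{\rm av}_0>k_+$, the solution collapses, and*
$$\tau_*\le\int_{k^{\rm av}_0}^\infty\frac{dk}{R_s(k)}<\infty.$$

*(b) Let $s\le s_c$. Assume either that all third moments of $P_0$ vanish and $k_0^{\max}<k_+$, or that $36s^2\max(3,k_0^{\max})\le1$. Then $\tau_*=\infty$, and the law of $Z_\tau$ converges in $W_2$ to*
$$\mathsf{St}_\nu(dz)\propto(\nu-2+|z|^2)^{-(\nu+d)/2}\,dz,$$
*where $\nu\ge4+\sqrt6$ is the larger root of $2s^2(\nu-1)(\nu-2)=\nu-4$.*

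Any fixed standardized initial law satisfies the second condition in (b) once $s$ is small, and $\nu\sim1/(2s^2)$ as $s\to0$. Concentrated targets therefore do erase the initial shape, but they replace it by a law with polynomial tails.

From a Gaussian shape the equation can be solved.

**Proposition 2.4** (Exact solution). *Let $P_0=\rho_*=\mathcal N(0,sI)$, and let $k$ solve $\dot k=R_s(k)$ with $k_0=3$. Then $\tau_*$ is the lifetime of $k$. Moreover, $Z_\tau$ has the law of $\sqrt{Y_\tau}\,\xi$, where $\xi\sim\gamma_d$ is independent of the scalar diffusion*
$$dY_\tau=s^{-2}(1-Y_\tau)\,d\tau+2\sqrt{k_\tau-1}\,Y_\tau\,dB_\tau,\qquad Y_0=1.\tag{2.7}$$
*If $s>s_c$, then as $\tau\uparrow\tau_*$,*
$$Y_\tau=(\tau_*-\tau)^{1/2+o(1)}\ \text{ a.s.},\qquad P_\tau\Rightarrow\delta_0,\qquad W_2^2(P_\tau,\rho_*)\to2ds.$$

Neither $\tau_*$ nor $Y$ depends on the dimension. The value $2ds$ is the cost of the independent coupling, so it is the largest shape error compatible with the optimal moments.

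The same threshold governs unequal variances when they all lie on one side of it.

**Theorem 2.5** (Unequal variances). *Suppose $\mu_*=0$ and $P_0=\rho_*$. If every eigenvalue of $\Sigma_*$ exceeds $s_c$, the solution collapses. If every eigenvalue is at most $s_c$, then $\tau_*=\infty$ and $k^{\max}_\tau\le3+\sqrt6$ for all $\tau$. For even $V$, the first case holds when $\beta<2+\sqrt6$, and the second when $\alpha\ge2+\sqrt6$.*

For the particles themselves, Proposition 2.4 has the following consequence.

**Corollary 2.6** (Collapse with correct moments). *Assume (2.4), (B), and $\rho_*=\mathcal N(0,sI)$ with $s>s_c$. For each $\eta>0$ there is $\tau\in(0,\tau_*)$ such that, at step $n=\lfloor\tau/\varepsilon\rfloor$, the moments $q_n$ converge in probability to $(0,sI)$, while*
$$\mathbb P\big(\text{at least }(1-\eta)N\text{ particles satisfy }|X_i^n|<\eta\big)\longrightarrow1.$$

*Proof.* By Proposition 2.4, choose $\tau>0$ with $P_\tau(|x|<\eta)>1-\eta$. Then apply Theorem 2.1. □

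## 3 Proof overview

This section explains the mechanism. The proofs occupy Sections 4–9.

The mean and covariance relax in about $1/h$ steps, whereas batch noise accumulates over $1/\varepsilon$ steps. On the slow scale, the affine restoring velocity must cancel the covariance injected by the noise, and this determines $b_P$. A corrector in the test function removes the fast velocity from the calculation. Because the pair force is quadratic in the partner, moments up to order four close in the limit. Sections 4 and 5 carry this out.

At a Gaussian law, affine noise with nonzero divergence strictly increases the standardized fourth moment. The SVGD pair force has nonzero divergence, which gives Theorem 2.2 in Section 6.

In the isotropic case, the average kurtosis is a supersolution of $\dot k=R_s(k)$. The maximal kurtosis is a subsolution, up to a skewness term. These two comparisons give the threshold without any rotational symmetry of the initial law. A bounded test function then turns blow-up of the fourth moment into collapse of the bulk. This is done in Section 7. Sections 8 and 9 treat Gaussian initial shapes.

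## 4 Local geometry and the shape equation

We first identify the drift in (2.5), and then construct the solution.

We use the following facts from [18, Lemmas 4.1–4.2 and Proposition 4.3]. The moment flow of $v_q$ is $\dot q=-\mathcal M_q\nabla\mathcal E(q)$, where $\mathcal M_q$ is symmetric positive definite and $\mathcal E(q)=\mathrm{KL}(\mathcal N(\mu,\Sigma)\|\pi)$. The energy is strongly convex in $(\mu,\Sigma^{1/2})$, and every trajectory with $\Sigma_0\succ0$ converges to $q_*$. Also, $m$ and $\Gamma$ are smooth on $\{\Sigma\succ0\}$, as one sees by differentiating the Gaussian density.

Put
$$\chi(x)=\big(x-\mu_*,\ (x-\mu_*)(x-\mu_*)^\top-\Sigma_*\big).$$
For a law $P$ with moments $q$, the vector $e=P(\chi)$ is a smooth coordinate for $q$, with $e=q-q_*+O(|q-q_*|^2)$. In this coordinate the moment vector field is $f(e)=P(D\chi\,v_q)$.

**Lemma 4.1** (Restoring field). *There is a positive-definite quadratic form $\mathcal W$ with $\nabla\mathcal W(e)\cdot f(e)\le-c|e|^2$ near $e=0$. There is also a linear map $\mathsf H$, from $\mathbb R^d\times\mathrm{Sym}(d)$ to affine vector fields, such that*
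$$\rho_*(D\chi\,\mathsf He)=e,\qquad v_q=\mathsf Hf(e)+O(|e|^2),\qquad b_P=-\mathsf H(0,\bar a_P).\tag{4.1}$$

*Proof.* The Hessian $H_*=\nabla^2\mathcal E(q_*)$ is positive definite, and $Df(0)=-\mathcal M_{q_*}H_*$. Thus $\mathcal W(e)=e^\top H_*e$ works.

Consider the affine fields
$$w(x)=S\Sigma_*x+(1+\mu_*^\top x)u,\qquad S\in\mathrm{Sym}(d),\ u\in\mathbb R^d,$$
and the linear map
$$w\longmapsto\rho_*(D\chi\,w)=\big(w(\mu_*),\ Dw\,\Sigma_*+\Sigma_*Dw^\top\big).$$
If $w(\mu_*)=0$, then $u=-S\Sigma_*\mu_*/(1+|\mu_*|^2)$, so $Dw=SJ\Sigma_*^{-1}$ and the second component is $SJ+JS$. Since $J\succ0$, the map is injective in $(u,S)$, hence bijective. Its inverse $\mathsf H$ satisfies the first and third identities in (4.1).

Finally, $v_q(x)=(\Sigma^{-1}-\Gamma)\Sigma x-(1+\mu^\top x)m$, and both $\Sigma^{-1}-\Gamma$ and $m$ are $O(|e|)$. So $v_q$ is within $O(|e|^2)$ of a field of the above form. Since $f(e)=\rho_*(D\chi\,v_q)+O(|e|^2)$, the second identity follows. □

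For an affine field $g$, set
$$\mathcal A_g\phi=\tfrac12g^\top\nabla^2\phi\,g-\mathsf H\big(0,\rho_*(gg^\top)\big)\cdot\nabla\phi .$$
This expression is quadratic in $g$. Regard affine fields as vectors in $\mathbb R^{d(d+1)}$, and let $\mathsf K_P$ be the second-moment matrix of $G(\cdot,y)$ for $y\sim P$. If $g_r$ are the columns of $\mathsf K_P^{1/2}$, then
$$\mathcal L_P=\int\mathcal A_{G(\cdot,y)}\,P(dy)=\sum_r\mathcal A_{g_r}.\tag{4.2}$$
The operator $\mathcal L_P$ is linear in $\mathsf K_P$, which is linear in the moments of $P$ of order at most four. It does not raise the degree of a polynomial. Thus (2.5) induces a closed quadratic ODE for these moments, which we call the *moment ODE*.

**Lemma 4.2** (Well-posedness). *For admissible $P_0$, equation (2.5) has a unique maximal solution. It consists of admissible laws, and*
$$\int_0^{\tau_*}M_4(P_\tau)\,d\tau=\infty.\tag{4.3}$$

*Proof.* Prescribe a locally bounded measurable path $\mathsf K_\tau\succeq0$. The corresponding operator (4.2) generates an SDE
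$$dX=b_\tau(X)\,d\tau+\sum_rg_{r,\tau}(X)\,dW_r\tag{4.4}$$
with affine coefficients. This SDE has a unique solution and propagates all finite moments.

The superposition principle [17, Theorem 2.5] states that a weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against it in space and time, is the marginal flow of a solution of the martingale problem. Hence the marginals of (4.4) are the only solution of the linear equation with locally bounded second moments.

The moments of (4.4) up to order four solve a linear ODE whose coefficients are linear in $\mathsf K_\tau$. Therefore $\mathsf K\mapsto(\mathsf K_{\mathrm{Law}(X_\tau)})_\tau$ is a contraction on continuous positive-semidefinite paths within distance one of $\mathsf K_{P_0}$, over a time interval depending only on $V$ and a bound for $M_4(P_0)$. This gives local existence. Any solution of (2.5) is the marginal flow of some equation (4.4), so it satisfies the moment ODE. That determines its coefficients and gives uniqueness.

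The polynomial $\mathcal L_P\chi$ has degree at most two, and its $\rho_*$-mean vanishes by (4.1). Locally in time, $e=P_\tau(\chi)$ therefore satisfies $|\dot e|\le C|e|$, so $e\equiv0$.

Finally, $\frac d{d\tau}\log M_4\le CM_4$ and $M_4\ge1$. If (4.3) failed, then $\tau_*$ would be finite and $M_4$ bounded, and the solution would extend. □

## 5 Averaging and proof of the limit theorem

This section passes from the scheme to the shape equation. The estimates are uniform in the batch size.

Fix an even integer $\ell\ge8$ with $\ell>2/\kappa$. A *test function of order* $j\in\{4,\ell\}$ is a polynomial of degree at most $j$ or an element of $C_c^\infty$. Let $\Delta$ denote the increment from step $n$ to step $n+1$, and let $\mathbb E_n$ be conditional expectation at step $n$. Put $e_n=\zeta_n(\chi)$, and abbreviate $M_j=M_j(\zeta_n)$.

**Lemma 5.1** (One step). *Suppose that $q_n$ lies in a fixed compact subset of $\{\Sigma\succ0\}$, that $M_4\le K$, and that $M_\ell\le L$. For a test function $\phi$ of order $j$ and all large $N$,*
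$$|\Delta\zeta_n(\phi)|\le\omega_NM_j,\tag{5.1}$$
$$\mathbb E_n\Delta\zeta_n(\phi)=h\,\zeta_n(v_{q_n}\!\cdot\nabla\phi)+\frac\varepsilon2\,\zeta_n\big(\operatorname{tr}(a_{\zeta_n}\nabla^2\phi)\big)+O\big((h^2|e_n|^2+\varepsilon|e_n|+\varepsilon\omega_N)M_j\big),\tag{5.2}$$
$$\mathbb E_n|\Delta\zeta_n(\phi)|^2\le\begin{cases}C(h^2|e_n|^2+\varepsilon\omega_N),&j=4,\\ C(h^2|e_n|^2+\varepsilon)M_\ell^2,&j=\ell.\end{cases}\tag{5.3}$$
*The constants do not depend on $L$. Here and below, $\omega_N\to0$ is a deterministic sequence that may depend on $L$ and may be enlarged from line to line.*

*Proof.* Drop the index $n$. The quantity $D=\max_i\langle X_i\rangle^2$ is at most $(NL)^{2/\ell}$, so $hD\to0$ and $D^2/N\to0$. We have
$$|G_q(x,y)|\le C\langle x\rangle\langle y\rangle^2,\qquad |(G_q-G)(x,y)|\le C|e|\langle x\rangle\langle y\rangle^2,\qquad |v_q(x)|\le C|e|\langle x\rangle.$$
In particular $|\Delta X_i|\le ChD\langle X_i\rangle$, which gives (5.1).

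The partners of $i$ are a sample of size $p-1$, drawn without replacement from $N-1$ labels. The conditional covariance of $\Delta X_i$ is therefore $\varepsilon(N-1)^3/\{N^2(N-2)\}$ times the covariance of $G_q(X_i,X_l)$ for a uniform $l\ne i$. Hence
$$\mathbb E_n[\Delta X_i\Delta X_i^\top]=\varepsilon a_\zeta(X_i)+O\big((h^2|e|^2+\varepsilon|e|+\varepsilon D^2/N)\langle X_i\rangle^2\big).$$
It follows that
$$\mathbb E_n|\Delta X_i|^2\le C(h^2|e|^2+\varepsilon)\langle X_i\rangle^2,\qquad \mathbb E_n|\Delta X_i|^3\le ChD(h^2|e|^2+\varepsilon)\langle X_i\rangle^3.$$
Taylor's formula now gives (5.2).

For (5.3), let $I_{il}=\mathbf 1_{i\sim l}$, indexed by unordered pairs. Its mean is $\varrho=(p-1)/(N-1)$ and its variance is $\varsigma=\varrho(1-\varrho)$. Each sum $\sum_lI_{il}$ is deterministic. By symmetry, each of the $2(N-2)$ pairs sharing one label with a given pair therefore has covariance $-\varsigma/(N-2)$ with it. The total of all indicators is also deterministic, so the equal covariances with disjoint pairs sum to $\varsigma$. The covariance matrix has absolute row sums $4\varsigma$, and hence operator norm at most $4\varsigma$.

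The linear Taylor term $N^{-1}\sum_i\nabla\phi(X_i)\cdot\Delta X_i$ has conditional mean $O(h|e|M_j)$. Up to a constant, it equals
$$\frac h{N^2\varrho}\sum_{i\ne l}I_{il}\Psi_{il},\qquad \Psi_{il}=\nabla\phi(X_i)\cdot G_q(X_i,X_l).$$
Since $h^2(1-\varrho)/\varrho=(N-1)\varepsilon$, its variance is at most
$$8\varepsilon N^{-3}\sum_{i\ne l}\Psi_{il}^2\le C\varepsilon M_{2j}/N.$$
For $j=4$ use $M_8\le L$, and for $j=\ell$ use $M_{2\ell}\le NM_\ell^2$. The remainder after the linear term is at most $Ch^2D^2M_j$ in absolute value, and its conditional absolute mean is at most $C(h^2|e|^2+\varepsilon)M_j$. The product of these bounds controls its second moment, which proves (5.3). □

*Proof of Theorem 2.1.* Well-posedness is Lemma 4.2. We first treat (A).

Fix $K>1+\sup_{\tau\le T}M_4(P_\tau)$, a small $\delta>0$ independent of $L$, and a large $L$. Let $\sigma$ be the smaller of $\lfloor T/\varepsilon\rfloor$ and the first step at which $|e_n|>\delta$, $M_4>K$, or $M_\ell>L$. Put
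$$r_n=h|e_n|^2+\varepsilon\omega_N.$$
Since $\varepsilon\le h^2$, both $\varepsilon|e_n|$ and $h\sqrt\varepsilon\,|e_n|$ are at most $h|e_n|^2+h\varepsilon=O(r_n)$.

*Step 1: the first two moments stay at equilibrium.* For $n<\sigma$, equation (5.2) applied to $\chi$ gives
$$\mathbb E_n\Delta e_n=hf(e_n)+\varepsilon(0,\bar a_{\zeta_n})+O(r_n).\tag{5.4}$$
For small $\delta$ and large $N$, Lemma 4.1, (5.3), and Young's inequality yield
$$\mathbb E_n\Delta\mathcal W(e_n)\le-ch|e_n|^2+\varepsilon\omega_N.$$
Thus $\mathcal W(e_n)+c\sum_{i<n}h|e_i|^2+\omega_N(T-n\varepsilon)$, stopped at $\sigma$, is a nonnegative supermartingale whose initial value tends to zero. Consequently,
$$\max_{n\le\sigma}|e_n|\to0\ \text{ in probability},\qquad \mathbb E\sum_{n<\sigma}r_n\to0.\tag{5.5}$$

*Step 2: removal of the fast velocity.* For $\phi$ of order $j$, define the vector-valued function $\psi$ by $e\cdot\psi=(\mathsf He)\cdot\nabla\phi$ for all $e$. Its components are again of order $j$. Put
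$$\Phi_n=\zeta_n(\phi)-e_n\cdot\zeta_n(\psi),$$
so that
$$\Delta\Phi_n=\Delta\zeta_n(\phi)-\Delta e_n\cdot\zeta_n(\psi)-e_n\cdot\Delta\zeta_n(\psi)-\Delta e_n\cdot\Delta\zeta_n(\psi).$$
By (5.2), (5.4), and the formula for $b_P$ in (4.1), the first two terms have conditional mean
$$h\,\zeta_n\big(\{v_{q_n}-\mathsf Hf(e_n)\}\cdot\nabla\phi\big)+\varepsilon\,\zeta_n(\mathcal L_{\zeta_n}\phi)+O(r_nM_j).$$
The first summand here is $O(h|e_n|^2M_j)$ by (4.1). The third term of $\Delta\Phi_n$ has conditional mean $O(r_nM_j)$ by (5.2). So does the fourth, by (5.3) and Cauchy–Schwarz. Hence
$$\mathbb E_n\Delta\Phi_n=\varepsilon\,\zeta_n(\mathcal L_{\zeta_n}\phi)+O(r_nM_j),\qquad n<\sigma.\tag{5.6}$$

*Step 3: the high moment.* Take $\phi=\langle x\rangle^\ell$. By (5.1), $|e_n|\le2\delta$ for $n\le\sigma$. For small $\delta$ we thus have $M_\ell/2\le\Phi_n\le2M_\ell$ on this range. By (5.6), the process $\Phi_n\exp\{-C\sum_{i<n}(\varepsilon+r_i)\}$, stopped at $\sigma$, is a nonnegative supermartingale. Together with (5.5), this gives
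$$\limsup_N\mathbb P\big(M_\ell(\zeta_\sigma)>L\big)\le C/L,\tag{5.7}$$
with $C$ independent of $L$.

*Step 4: identification of the limit.* For $\phi$ of order four, (5.1) and (5.3) give $\mathbb E_n|\Delta\Phi_n|^2\le Cr_n$. Doob's inequality, (5.5), and (5.6) imply
$$\max_{n\le\sigma}\Big|\zeta_n(\phi)-\zeta_0(\phi)-\varepsilon\sum_{i<n}\zeta_i(\mathcal L_{\zeta_i}\phi)\Big|\to0\quad\text{in probability}.\tag{5.8}$$
For monomials, this is an Euler approximation of the moment ODE with vanishing total error. By discrete Gronwall, the moments of $\zeta_n$ up to order four approach those of $P_{n\varepsilon}$ in probability, uniformly in $n\le\sigma$. In particular $\mathbb P(M_4(\zeta_\sigma)>K)\to0$.

With (5.5) and (5.7), we get $\limsup_N\mathbb P(\sigma<\lfloor T/\varepsilon\rfloor)\le C/L$. Letting $L\to\infty$ removes the stopping time from the moment convergence and from (5.8). We may then replace $\mathcal L_{\zeta_i}$ by $\mathcal L_{P_{i\varepsilon}}$ in (5.8).

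Every subsequence has a further subsequence along which these convergences hold almost surely, for a countable dense family of $\phi\in C_c^\infty$. The curves $\tau\mapsto\zeta_{\lfloor\tau/\varepsilon\rfloor}$ then eventually lie in the $W_2$-compact set $\{M_4\le K\}$, and they are asymptotically equicontinuous by (5.8). Each uniform limit point solves the linear Fokker–Planck equation with generator $\mathcal L_{P_\tau}$ and initial law $P_0$. By the linear uniqueness in Lemma 4.2, it is $P_\tau$.

*Step 5: initialization (B).* Fix a physical time $t_0$. Stop when the moments up to order $\ell$ leave a small fixed neighborhood of those of $\{\rho_t:t\le t_0\}$. By Lemma 5.1, their increments are Euler steps for the closed smooth system
$$\frac d{dt}P(\phi)=P(v_q\cdot\nabla\phi),\qquad \deg\phi\le\ell,$$
with conditional bias and variance $O(h^2)$. The Gaussian flow $\rho_t$ solves this system. By Doob's and Gronwall's inequalities, the moments at step $\lfloor t_0/h\rfloor$ converge in probability to those of $\rho_{t_0}$.

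This holds for all large even $\ell$, and $\rho_t\to\rho_*$. A diagonal argument gives $t_N\to\infty$, with $ht_N\to0$, such that every moment at step $n_N=\lfloor t_N/h\rfloor$ converges in probability to that of $\rho_*$. A Gaussian is determined by its moments. Hence every subsequence has a further subsequence along which these clouds satisfy (A) almost surely, with $P_0=\rho_*$. Restart the scheme at step $n_N$. Since $n_N\varepsilon\le ht_N\to0$, the claim follows. □

## 6 Why the Gaussian shape cannot persist

We compute the production of fourth moment at the Gaussian, and then localize it with a bounded test function.

*Proof of Theorem 2.2.* Work in the coordinate $z=\Sigma_*^{-1/2}(x-\mu_*)$. For an affine field $g(z)=Bz+w$, the drift of $\mathcal A_g$ is $-\Lambda z$, where $\Lambda+\Lambda^\top=BB^\top+ww^\top$ by (4.1). Thus
$$\mathcal A_g|z|^4=2|z|^2|g|^2+4(z\cdot g)^2-4|z|^2z^\top\Lambda z.$$
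Put $B_{\rm s}=(B+B^\top)/2$. Under $\gamma_d$, the three terms have means
$$2(d+2)\|B\|^2+2d|w|^2,\qquad 4(\operatorname{tr}B)^2+8\|B_{\rm s}\|^2+4|w|^2,\qquad -2(d+2)(\|B\|^2+|w|^2).$$
Therefore
$$\gamma_d(\mathcal A_g|z|^4)=4(\operatorname{tr}B)^2+8\|B_{\rm s}\|^2.\tag{6.1}$$

For $g=G(\cdot,y)$, the trace is $A(y)=d-y^\top\Sigma_*^{-1}(y-\mu_*)$, and $\langle y\rangle^4\le C(1+A(y)^2)$. On a small $W_2$-ball around $\rho_*$, the quantity $P(\min(A^2,1))$ is bounded away from zero. Hence $P(A^2)\ge c_1M_4(P)$ on this ball, for some $c_1>0$.

For fixed $P$ and $\phi$, the map $g\mapsto P(\mathcal A_g\phi)$ is a quadratic form on a finite-dimensional space. Choose first a sufficiently wide smooth cutoff $\phi\in C_c^\infty$ of $|z|^4$, and then a sufficiently small $\delta_0$. This makes the form as close to (6.1) as we wish, uniformly over $W_2(P,\rho_*)\le\delta_0$. We may thus arrange that
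$$P(\mathcal A_{G(\cdot,y)}\phi)\ge4A(y)^2-c_1\langle y\rangle^4\qquad\text{for all }y.$$
Integrating in $y$ gives $P(\mathcal L_P\phi)\ge3c_1M_4(P)$ on the ball.

On any time interval spent in the ball, it follows that $\int M_4\,d\tau\le2\|\phi\|_\infty/(3c_1)$. Take $T_0$ larger than this constant. Since $M_4\ge1$, the solution cannot stay in the ball for time $T_0$. By (4.3), it cannot stay there until $\tau_*$ either. □

## 7 Kurtosis comparison and the critical variance

This section proves Theorem 2.3. We derive the two kurtosis comparisons, give a criterion for collapse, and then treat the two regimes.

Assume $\rho_*=\mathcal N(0,sI)$ and put $\lambda=1/s$. In standardized coordinates the pair force is $z-(\lambda+z\cdot w)w$, where $w$ is the partner. Write $Z=Z_\tau$ and
$$\mathsf T=\mathbb EZ^{\otimes3},\quad \mathsf F=\mathbb EZ^{\otimes4},\quad \mathsf t=\mathbb E|Z|^2Z,\quad Q=\mathbb E|Z|^2ZZ^\top,\quad m_4=\mathbb E|Z|^4.$$
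Square brackets denote tensor contraction. The generator $\mathcal L$ has coefficients
$$a(z)=\lambda^2I+2\lambda\mathsf T[z]+\mathsf F[z,z]-zz^\top,\qquad \bar a=(\lambda^2-1)I+Q,\qquad b(z)=-\tfrac12\bar az.\tag{7.1}$$
The fourth moments cancel in
$$\mathcal L|z|^2=\operatorname{tr}a(z)-z^\top\bar az=\lambda^2(d-|z|^2)+2\lambda\,\mathsf t\cdot z.\tag{7.2}$$
Let $\theta_\tau=\max_{|u|=1}\mathbb E(u\cdot Z_\tau)^3\ge0$. By Banach's theorem [3], a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence $|\mathsf T[u,u]|\le\theta$ for every unit vector $u$.

**Lemma 7.1** (Dimension-free comparison). *For almost every $\tau<\tau_*$,*
$$\dot k^{\rm av}\ge R_s(k^{\rm av}),\tag{7.3}$$
$$\dot k^{\max}\le R_s(k^{\max})+12\lambda\theta^2,\tag{7.4}$$
$$\dot\theta\le\tfrac32\,(k^{\max}-1+4\lambda-\lambda^2)\,\theta.\tag{7.5}$$

*Proof.* From $\mathcal L|z|^4=2|z|^2\mathcal L|z|^2+4z^\top az$ we obtain
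$$\dot m_4=2\lambda^2\{d(d+2)-m_4\}+4\lambda|\mathsf t|^2+8\lambda\|\mathsf T\|^2+4\|\mathsf F\|^2-4m_4.\tag{7.6}$$
We have $k^{\rm av}=3m_4/\{d(d+2)\}$. The fourth-moment tensor of $\gamma_d$ has squared norm $3d(d+2)$, and its inner product with $\mathsf F$ is $3m_4$. Cauchy–Schwarz gives $\|\mathsf F\|^2\ge k^{\rm av}m_4$, which proves (7.3). Equality holds if the law is invariant under $O(d)$.

The functions $k^{\max}$ and $\theta$ are locally Lipschitz. Wherever they are differentiable, their derivatives may be computed with any maximizing direction held fixed. For a unit vector $u$, put $B=\mathsf F[u,u]\succeq0$. Then
$$u^\top a(z)u=\lambda^2+2\lambda\mathsf T[u,u]\cdot z+z^\top Bz-(u\cdot z)^2,\qquad u^\top\bar au=\lambda^2-1+\operatorname{tr}B.$$

Let $u$ maximize the fourth moment, and write $k=k^{\max}$. The first-order condition on the sphere gives $Bu=\mathsf F[u,u,u]=ku$. The second-order condition puts the remaining eigenvalues of $B$ in $[0,k/3]$. Hence $6\|B\|^2-2k\operatorname{tr}B\le4k^2$. By Itô's formula,
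$$\begin{aligned}\dot k&=-2k\,u^\top\bar au+6\,\mathbb E\big[(u\cdot Z)^2\,u^\top a(Z)u\big]\\&=-2\lambda^2(k-3)-4k+6\|B\|^2-2k\operatorname{tr}B+12\lambda|\mathsf T[u,u]|^2.\end{aligned}$$
This proves (7.4).

Now let $u$ maximize the third moment. The same two conditions give $\mathsf T[u,u]=\theta u$ and $\mathsf T[u]\preceq\frac\theta2(I+uu^\top)$. Therefore $\operatorname{tr}(\mathsf T[u]B)\le\frac\theta2(\operatorname{tr}B+k^{\max})$. Substituting this into
$$\dot\theta=-\tfrac32\theta(\lambda^2-1+\operatorname{tr}B)+3\{2\lambda\theta+\operatorname{tr}(\mathsf T[u]B)-\theta\}$$
proves (7.5). □

A divergent fourth moment could in principle leave the bulk of a law unaffected. The next criterion lets us exclude this, and it does not require isotropy. Put
$$\Upsilon_\tau=\min_{|u|=1}\mathbb E\big[(u\cdot Z_\tau)^4\langle Z_\tau\rangle^{-6}\big].$$

**Lemma 7.2** (Collapse criterion). *If $\tau_*<\infty$ and $\int_0^{\tau_*}m_4\Upsilon\,d\tau<\infty$, the solution collapses.*

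*Proof.* The functions $\phi_u=(u\cdot z)^4\langle z\rangle^{-6}$ satisfy $|\mathcal L\phi_u|\le Cm_4$, uniformly in $u$ and $z$. Thus $\Upsilon$ is Lipschitz in the clock $\int_0^\tau m_4$, which runs over $[0,\infty)$ by (4.3). A nonnegative, integrable, Lipschitz function on $[0,\infty)$ tends to zero. Take $u_\tau$ to be a minimizer. Since $\mathbb E|Z_\tau|^2=d$, the family $Z_\tau$ is tight, and so $u_\tau\cdot Z_\tau\to0$ in probability. □

*Proof of Theorem 2.3(a).* We have $k_0^{\rm av}\ge1$, and in both cases $R_s>0$ on $[k_0^{\rm av},\infty)$. The bound on $\tau_*$ follows from (7.3).

For large $k$ we have $R_s(k)\ge k^2$. Since $k^{\rm av}$ is finite before $\tau_*$, inequality (7.3) forces
$$k^{\rm av}_\tau\le\max\{C,(\tau_*-\tau)^{-1}\}.$$
Hence $|\mathsf t|+\|\mathsf T\|\le C\sqrt{m_4}$ is integrable on $[0,\tau_*)$. By (7.1) and (7.2),
$$\mathcal L\langle z\rangle^{-2}=-\frac{\mathcal L|z|^2}{\langle z\rangle^4}+\frac{4z^\top az}{\langle z\rangle^6}\ \ge\ \frac{4\,\mathsf F[z,z,z,z]}{\langle z\rangle^6}-C\sqrt{m_4}.$$
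With $Z'$ an independent copy of $Z$, the first term on the right has mean
$$4\,\mathbb E\big[(Z'\cdot Z)^4\langle Z\rangle^{-6}\big]\ge4m_4\Upsilon.$$
The function $\langle z\rangle^{-2}$ is bounded, so integration in time gives $\int_0^{\tau_*}m_4\Upsilon\,d\tau<\infty$. Lemma 7.2 applies. □

*Proof of Theorem 2.3(b).* We first show that
$$\tau_*=\infty,\qquad \theta_\tau\to0,\qquad \limsup_{\tau\to\infty}k_\tau^{\max}\le k_-.\tag{7.7}$$
Under the first hypothesis, (7.5) gives $\theta\equiv0$. Then (7.7) follows from (7.4), scalar comparison, and (4.3).

Under the second hypothesis, put $K=\max(3,k_0^{\max})$. Then $\lambda^2\ge36K$, $\lambda>10$, and $\theta_0^2\le K$. As long as $k^{\max}\le3K$, we have $k^{\max}+4\lambda\le\lambda^2/2$. On that time interval, (7.5) gives
$$\theta_\tau^2\le Ke^{-3\lambda^2\tau/2},\qquad \int12\lambda\theta^2\,d\tau\le8K/\lambda<K.$$
On $[2K,3K]$ we have $R_s(k)<4k^2-\lambda^2k<0$. By (7.4), $k^{\max}$ cannot climb from $2K$ to $3K$. It therefore stays below $3K<k_+$, and the forcing in (7.4) tends to zero. This proves (7.7) again.

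By (7.3) and $k_0^{\rm av}\ge1$, we also have $\liminf k^{\rm av}\ge k_-$. The nonnegative function $u\mapsto k^{\max}-\mathbb E(u\cdot Z)^4$ thus has spherical average tending to zero. It lies in a fixed finite-dimensional space, so it tends to zero uniformly.

Consequently the moments of $Z_\tau$ up to order four converge to those of $\mathsf{St}_\nu$, where $3(\nu-2)/(\nu-4)=k_-$. Write $k=k_-$. The equation $R_s(k)=0$ becomes
$$\lambda^2=(k-1)(\nu-2),\tag{7.8}$$
which is the stated equation for $\nu$. The smaller root $k_-$ corresponds to the larger root $\nu$.

The limiting coefficients are
$$a(z)=\big(\lambda^2+\tfrac k3|z|^2\big)I+\big(\tfrac{2k}3-1\big)zz^\top,\qquad \bar a=\big(\lambda^2-1+\tfrac{(d+2)k}3\big)I.$$
Let $\varphi$ be the density of $\mathsf{St}_\nu$. Using (7.8),
$$\operatorname{div}a=\big\{\tfrac{2k}3(d+2)-(d+1)\big\}z,\qquad a\nabla\log\varphi=-\{\lambda^2+(d+2)(k-1)\}z.$$
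Their sum is $-\bar az=2b(z)$. The probability flux therefore vanishes, and $\mathsf{St}_\nu$ is stationary for the limiting generator.

Realize $Z$ and a stationary Student process $\widetilde Z$ by (4.4) in standardized coordinates, with the same Brownian motions. The coefficients of $Z$ converge to those of $\widetilde Z$, by continuity of the matrix square root. The linear parts $B_r$ of the noise fields satisfy
$$\sum_rB_r^\top B_r=\mathbb E(I-ZZ^\top)^2=Q-I=\bar a-\lambda^2I.$$
Both processes have second moment $d$, so Itô's formula gives
$$\frac d{d\tau}\mathbb E|Z-\widetilde Z|^2=-\lambda^2\,\mathbb E|Z-\widetilde Z|^2+o(1).$$
Hence $\mathbb E|Z-\widetilde Z|^2\to0$. □

## 8 Exact solution from a Gaussian shape

Rotational symmetry reduces the equation to its radial part, which is shared by a conditionally Gaussian process.

*Proof of Proposition 2.4.* The equation commutes with $O(d)$, so by uniqueness every $P_\tau$ is $O(d)$-invariant. Equality holds in (7.3). Thus $k^{\rm av}=k$, and (4.3) identifies $\tau_*$ with the lifetime of $k$.

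By (7.1) and (7.2), the process $r=|Z|^2$ has drift $\lambda^2(d-r)$ and quadratic variation rate $4\lambda^2r+4(k-1)r^2$. This scalar equation is unique in law by the Yamada–Watanabe criterion. It is also solved by $|U|^2$, where
$$dU=-\tfrac12(\lambda^2+k-1)U\,d\tau+\sqrt{k-1}\,U\,dB+\lambda\,dW,\qquad U_0\sim\gamma_d.$$
Here $B$ and $W$ are independent Brownian motions in dimensions $1$ and $d$. Both $U_\tau$ and $Z_\tau$ are $O(d)$-invariant, so they have the same law.

Conditionally on $B$, the vector $U_\tau$ is centered Gaussian with covariance $Y_\tau I$, where
$$Y_\tau=E_\tau\Big(1+\lambda^2\int_0^\tau E_{\tau'}^{-1}\,d\tau'\Big),\qquad \log E_\tau=2\int_0^\tau\!\sqrt{k-1}\,dB-2\int_0^\tau\!(k-1)\,d\tau'-\lambda^2\tau.$$
This is the solution of (2.7).

Suppose $s>s_c$. The Riccati equation gives $k_\tau\sim1/\{4(\tau_*-\tau)\}$. By the strong law for continuous martingales, $E_\tau=(\tau_*-\tau)^{1/2+o(1)}$ almost surely. Hence $E^{-1}$ is integrable up to $\tau_*$, and $Y$ has the same exponent as $E$. In particular $P_\tau\Rightarrow\delta_0$.

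For any coupling of $X\sim P_\tau$ with $X'\sim\rho_*$, and any $\eta>0$,
$$|\mathbb E\,X\cdot X'|\le\eta\sqrt{ds}+\sqrt{ds}\,\big(\mathbb E|X'|^2\mathbf 1_{|X|>\eta}\big)^{1/2}.$$
The last term tends to zero uniformly over couplings. Both second moments equal $ds$, so $W_2^2(P_\tau,\rho_*)\to2ds$. □

## 9 Unequal variances

For a centered Gaussian start, reflection symmetry takes the place of rotational symmetry. The comparison is then made entry by entry.

*Proof of Theorem 2.5.* Rotate so that $\Sigma_*=\operatorname{diag}(s_1,\dots,s_d)$. By uniqueness, $P_\tau$ is invariant under every coordinate reflection. The standardized pair force has components $z_i-s_i^{-1}(1+\sum_ls_lz_lw_l)w_i$. With $F_{ij}=\mathbb EZ_i^2Z_j^2$, the coefficients are
$$a_{ii}=s_i^{-2}\Big(1+\sum_ls_l^2F_{il}z_l^2\Big)-z_i^2,\qquad a_{ij}=(2F_{ij}-1)z_iz_j\quad(i\ne j),$$
and $b_i=-\frac12\bar a_{ii}z_i$. Hence
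$$\mathcal Lz_i^2=s_i^{-2}\Big\{1-z_i^2+\sum_ls_l^2F_{il}(z_l^2-z_i^2)\Big\}.\tag{9.1}$$

Put $k_{ii}=F_{ii}$, and $k_{ij}=3F_{ij}$ for $i\ne j$. All these entries start at $3$, and $\mathbb E(u\cdot Z)^4=\sum_{i,j}u_i^2u_j^2k_{ij}$. Define
$$R_{ij}(k)=\tfrac83k^2-4k+s_i^{-2}\big(3-k+\tfrac23s_j^2k^2\big)+s_j^{-2}\big(3-k+\tfrac23s_i^2k^2\big),$$
so that $R_{ii}=R_{s_i}$. The product rule for $\mathcal L$ gives
$$\dot k_{ii}=R_{ii}(k_{ii})+2s_i^{-2}\sum_{l\ne i}s_l^2F_{il}(k_{il}-k_{ii}).$$
For $i\ne j$ it gives $\dot k_{ij}=R_{ij}(k_{ij})+D_{ij}+D_{ji}$, where
$$D_{ij}=s_i^{-2}\Big\{s_j^2k_{ij}(k_{jj}-k_{ij})+\sum_{l\ne i,j}s_l^2F_{il}(k_{jl}-k_{ij})\Big\}.$$
Thus $\dot k_{ij}\ge R_{ij}(k_{ij})$ at a smallest entry, and the reverse inequality holds at a largest entry.

Suppose all $s_i\le s_c$. At $k=3+\sqrt6$, the quantity $3-k+\frac23s_c^2k^2$ equals $1-\sqrt6<0$. Near this point we therefore have $R_{ij}\le R_{s_c}$. Since $R_{s_c}(3+\sqrt6)=0$, scalar comparison prevents the largest entry from exceeding $3+\sqrt6$. This bounds $k^{\max}$, and (4.3) gives $\tau_*=\infty$.

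Suppose instead that $s_{\min}=\min_is_i>s_c$. Since $s_i^2/s_j^2+s_j^2/s_i^2\ge2$,
$$R_{ij}(k)\ge4k(k-1)-(s_i^{-2}+s_j^{-2})(k-3).$$
The right side is positive on $[2,3]$, so the smallest entry stays at least $3$. It is then a supersolution of $\dot k=R_{s_{\min}}(k)$, and so $\tau_*<\infty$.

For collapse, take $r(z)=\sum_is_i^4z_i^2$. The double sum arising from (9.1) is antisymmetric, so
$$\mathcal Lr=\sum_is_i^2(1-z_i^2),\qquad \nabla r^\top a\nabla r\ge4\sum_is_i^8F_{ii}z_i^4-4r^2.$$
It follows that
$$\mathcal L(1+r)^{-1}\ge c\sum_iF_{ii}\,z_i^4\langle z\rangle^{-6}-C.$$
Since $\sum_iF_{ii}\ge m_4/d$, the mean of the right side is at least $c'm_4\Upsilon-C$. Integrate in time and apply Lemma 7.2.

Finally, if $V$ is even, uniqueness of $\rho_*$ gives $\mu_*=0$. The last assertion follows from $\alpha I\preceq\Sigma_*^{-1}\preceq\beta I$. □

## 10 Explicit examples

Both regimes contain elementary targets.

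**Example 10.1** (Gaussian targets). For $\pi=\gamma_d$ we have $R_1(k)=4k^2-6k+6$. From a Gaussian shape, in every dimension,
$$\tau_*=\frac1{\sqrt{15}}\arctan\frac{\sqrt{15}}9\approx0.105.$$
With batches of two, this corresponds to about $0.105/h^2$ steps. For $\pi=\mathcal N(0,24^{-1/2}I)$, the shape converges instead to a Student law with ten degrees of freedom.

**Example 10.2** (A nonquadratic target). Let $V(x)=\sum_j\{\frac12x_j^2+\eta(1+\cos x_j)\}$ with $0<\eta\le0.1$, a product version of [18, Example 9.1]. Symmetry under signed permutations gives $\rho_*=\mathcal N(0,sI)$, and $s\ge1/(1+\eta)>s_c$. Every admissible initial law collapses.

## 11 Related work and positioning

This section separates the results above from earlier work and credits the methods used.

The moment-matching property of linear-kernel SVGD is due to Liu and Wang [15], and the affine representation comes from [16]. Uniform-in-time particle bounds for this kernel are proved for Gaussian targets in [16, 2], and for the projected system under (2.1) in [18]. These results concern full batches, where the shape is conserved. The shape floor in [18, Proposition 2.6 and Corollary 2.7] is the origin of Question 1.1.

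Banerjee and Kim [4] prove long-time results for SVGD with added Langevin dynamics, which is designed to preserve the target. The variance collapse studied in [1] is a high-dimensional underestimation of the covariance. The collapse here occurs in fixed dimension, with asymptotically exact covariance.

The random batch method is due to Jin, Li, and Liu [9]. Li, Li, Liu, Liu, and Lu [12] introduced it for SVGD and proved a finite-horizon error bound on the torus. The one-particle variance formula in Lemma 5.1 is theirs. The closest work on an effective equation is that of Guillin, Le Bris, and Monmarché [8]. They model batch noise by an additional law-dependent diffusion and show that it shifts a phase transition already present in the underlying system. Here the full-batch moment flow has no transition, and the threshold created by batching does not depend on the step or the batch size.

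Noise-induced motion along a manifold of equilibria is treated in finite dimension by Katzenberger [10], and for stochastic gradient descent in [13]. Our corrector is a perturbed test function in the sense of [11], used in a limit where the number of particles also grows. Equation (2.5) has the polynomial McKean–Vlasov structure studied by Cuchiero and Möller [6].

Student equilibria of linear diffusions with quadratic diffusion coefficient are classical [7]. With constant volatility, (2.7) is the mean-field wealth model of Bouchaud and Mézard [5]. The critical variance and the finite collapse time come from the feedback of the fourth moment on that volatility. The Cauchy–Schwarz step in Lemma 7.1 is the real Welch–Sidelnikov inequality.

## 12 Implications and limitations

An unbiased perturbation of projected Gaussian SVGD can change the particle law by order one while leaving the first two moments asymptotically optimal. Within (2.4), a smaller step or a larger batch only delays this change, even with two batches of size $N/2$. Batching saves no work for the bilinear kernel itself, whose role here is to make the long-time effect exactly computable.

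Theorem 2.1 is a fixed-dimensional limit without a rate. It concerns forward Euler steps, with $m$ and $\Gamma$ evaluated exactly at the moments of the whole cloud. Other in-batch integrators change the update at order $h^2$ and are not covered. The Student limit takes $N\to\infty$ before $\tau\to\infty$, and no claim is made about the particles at or after $\tau_*$.

For $s\le s_c$, Theorem 2.3 does not classify all initial laws. If $\mu_*\ne0$, or if the eigenvalues of $\Sigma_*$ lie on both sides of $s_c$, only Theorems 2.1 and 2.2 apply.

## 13 Conclusion

In the regime (2.4), random batching turns the conserved shape of projected Gaussian SVGD into a slow variable governed by a nonlinear diffusion. That diffusion never converges to the optimal Gaussian. For a centered isotropic optimum and a Gaussian start, it selects a Student law when $s\le\sqrt{3/2}-1$, and otherwise collapses to a point in finite slow time.
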